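# Matching every low-rank preconditioner using randomized block Krylov subspace methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Huber, Lin and Zaid showed that appending Gaussian vectors to the right-hand side of a positive definite system lets block conjugate gradient match the preconditioners built from those same vectors. We remove both restrictions. For every invertible matrix, block-GMRES with $r$ Gaussian vectors converges as fast as GMRES with the best identity-plus-rank-$r$ preconditioner, up to one iteration and a polynomial factor in the residual. The preconditioner may be chosen with full knowledge of the matrix, and nothing is assumed about normality or eigenvalue gaps. The benchmark is worst-case convergence under small perturbations of the preconditioned matrix, and we prove that the perturbations cannot be omitted. The result extends to every block size, to all shifts at once, and to matrix functions. We also prove lower bounds of the same form.

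## 1. Introduction

We consider the linear system
$$
A_\mu x=b,\qquad A_\mu:=A+\mu I, \tag{1.1}
$$
where $A\in\mathbb C^{d\times d}$, $\mu\in\mathbb C$, and $A_\mu$ is invertible. Many techniques for accelerating the iterative solution of (1.1) use a preconditioner $P$ for which $P-I$ has small rank.

*Deflation.* Spectral and Nyström preconditioners move a few troublesome eigenvalues, using approximate eigenvectors [FTU23].

*Coarse spaces.* A two-level method adds a low-rank correction to a one-level preconditioner. It fits our setting once the one-level preconditioner is absorbed into $A$.

*Modified systems.* Changing a few equations in an easy system can make it hard. A low-rank preconditioner undoes the change.

In each case the difficulty lies in finding the correction. We ask whether it has to be found at all.

### 1.1. Augmented block Krylov subspace methods

For a block $B$, let $\mathcal K_t(A,B):=\operatorname{range}[B~AB~\cdots~A^{t-1}B]$, with $\mathcal K_0:=\{0\}$. Shifting or rescaling $A$ does not change this space.

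Chen, Huber, Lin and Zaid [CHLZ25] solve positive definite systems over $\mathcal K_t(A,[b~\Omega])$, where $\Omega$ has $\ell$ Gaussian columns. After a delay of $s$ steps, their method matches every preconditioner $P=(I+X)^{-1}$ with
$$
\operatorname{range}(X)\subseteq \mathcal K_{s+1}(A,\Omega). \tag{1.2}
$$
The proof is an inclusion of search spaces. It says nothing about a preconditioner obtained from a mesh, from exact eigenvectors, or by optimizing over all $X$ of a given rank.

We show that the phenomenon needs neither (1.2) nor symmetry. Informally, for every $A$ and every $P$ with $\operatorname{rank}(P-I)\le r$,
$$
\begin{pmatrix}\text{residual of the augmented}\\ \text{method at step } t\end{pmatrix}
\le \Big(\frac{4d}{\sigma}\Big)^{O(1+r/\ell)}
\begin{pmatrix}\text{worst-case residual of}\\ \text{preconditioned GMRES at step } t-1\end{pmatrix}.
$$
The worst case is over right-hand sides and over perturbations of $AP^{-1}$ of size $\sigma$. The prefactor does not depend on $t$, so the whole convergence rate is inherited. In general the two search spaces are not nested, and the proof instead compares determinants.

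### 1.2. Computational assumptions

As in [CHLZ25], we count *matrix-loads*, meaning products of $A$ with a block of vectors, and we work in exact arithmetic. Products with $A^*$ are never used. The perturbations below appear only in the analysis.

### 1.3. Notation

We assume $d\ge2$ and $1\le\ell\le d$. A matrix $M$ has singular values $s_1(M)\ge s_2(M)\ge\cdots$, spectral norm $\|M\|$, condition number $\kappa(M)$ and spectrum $\Lambda(M)$. We write $M-z$ for $M-zI$ and $\operatorname{vol}(B):=\det(B^*B)^{1/2}$.

A *Gaussian* matrix has independent standard complex normal entries, with $\mathbb E|g|^2=1$. The span of $2\ell$ real Gaussian vectors contains $\ell$ complex ones, so our upper bounds also hold for a real block with $2\ell$ columns.

### 1.4. Organization

Section 2 defines the benchmark. Section 3 states the main theorem, and Section 4 proves it. Section 5 treats shifts and matrix functions, and Section 6 gives lower bounds. Earlier work is discussed in Section 7.

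## 2. Background

### 2.1. Preconditioned GMRES

Let $\Pi_n$ be the set of polynomials $p$ of degree at most $n$ with $p(0)=1$. GMRES with right preconditioner $P$ has residual norm $\min_{p\in\Pi_n}\|p(C)b\|$ at step $n$, where $C=AP^{-1}$. Note that $\operatorname{rank}(A-C)=\operatorname{rank}(P-I)$ when $A$ is invertible.

For a matrix $C$ and a compact set $S\subset\mathbb C$, put
$$
\rho_n(C):=\sup_{\|v\|=1}\min_{p\in\Pi_n}\|p(C)v\|,\qquad
e_n(S):=\min_{p\in\Pi_n}\max_{z\in S}|p(z)| .
$$
Both quantities are nonincreasing in $n$ and invariant under rescaling.

**Lemma 2.1.** *We have $\rho_{kn}(C)\le\rho_n(C)^k$, $e_{kn}(S)\le e_n(S)^k$, and $e_n(\Lambda(C))\le d\,\rho_n(C)$.*

*Proof.* The first inequality follows by restarting, and the second by taking powers. For the third, pick a unit left eigenvector $w_i$ for each eigenvalue $\lambda_i$. A uniformly random unit vector $v$ has $|w_i^*v|<1/d$ with probability at most $(d-1)/d^2$. Hence some $v$ has $|w_i^*v|\ge1/d$ for all $i$, and then $\|p(C)v\|\ge|p(\lambda_i)|/d$. ∎

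### 2.2. Convergence under perturbation

A matrix stored in floating point is known only up to a small perturbation. Our benchmark is the convergence that survives such perturbations.

**Definition 2.2.** For $\sigma>0$, let
$$
\bar\rho_n(C;\sigma):=\sup_{\|E\|\le\sigma}\rho_n(C+E),\qquad
\bar e_n(C;\sigma):=\sup_{\|E\|\le\sigma}e_n(\Lambda(C+E)).
$$

The polynomial may depend on $E$, so these quantities retain the ability of GMRES to adapt to isolated eigenvalues. They are also controlled by the classical tools [Emb22]. Indeed, $\bar e_n(C;\sigma)\le e_n(S)$ whenever $S$ contains the closed $\sigma$-pseudospectrum of $C$. One such set is the closed $\sigma$-neighborhood of the numerical range.

## 3. Our approach: augmented block-GMRES

**Definition 3.1.** Let $\Omega\in\mathbb C^{d\times\ell}$ be Gaussian. The $t$-th augmented block-GMRES iterate is
$$
\mathsf{bgm}_t(\mu):=\operatorname*{argmin}_{x\in\mathcal K_t(A,[b~\Omega])}\|b-A_\mu x\|,
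$$
and $\mathsf{bgm}_t:=\mathsf{bgm}_t(0)$. For positive definite $A$, the block-CG iterate $\mathsf{bcg}_t$ minimizes $\|A^{-1}b-x\|_A$ over the same space, where $\|y\|_A^2=y^*Ay$.

### 3.1. Implicit preconditioning

The following is our main result. For a preconditioner $P$, take $C=AP^{-1}$. The conditions on the norms can be met by rescaling $A$.

**Theorem 3.2.** *Let $A,C\in\mathbb C^{d\times d}$ satisfy $\|A\|,\|C\|\le1$ and $\operatorname{rank}(A-C)\le r$, and let $0<\sigma\le s_d(A)$. For every $b\neq0$, $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\frac{\|b-A\,\mathsf{bgm}_t\|}{\|b\|}
\le \frac1{\delta^{2}}\Big(\frac{4d}{\sigma}\Big)^{6+2r/\ell}\,\bar\rho_{\ell t-1}(C;\sigma)^{1/\ell}
\le \frac1{\delta^{2}}\Big(\frac{4d}{\sigma}\Big)^{6+2r/\ell}\,\bar\rho_{t-1}(C;\sigma).
$$
*The same inequalities hold with $\bar e$ in place of $\bar\rho$. If $C$ is Hermitian, the suprema in Definition 2.2 may be restricted to Hermitian $E$.*

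The algorithm does not depend on $C$, $r$ or $\sigma$, and the bound is a deterministic number. It may therefore be minimized over all three.

In the setting of [CHLZ25], the theorem removes condition (1.2).

**Corollary 3.3.** *Let $A$ and $P$ be positive definite with $\operatorname{rank}(P-I)\le r$, and let $C=P^{-1/2}AP^{-1/2}$. Suppose $\|A\|,\|C\|\le1$ and $0<\sigma\le s_d(A)$. With probability at least $1-\delta$,*
$$
\frac{\|A^{-1}b-\mathsf{bcg}_t\|_A}{\|A^{-1}b\|_A}
\le\frac1{\delta^{2}}\Big(\frac{4d}{\sigma}\Big)^{7+4r/\ell}\,e_{t-1}\big(\Lambda(C)+[-\sigma,\sigma]\big).
$$

*Proof.* Since $\operatorname{rank}(P^{-1/2}-I)\le r$, we have $\operatorname{rank}(A-C)\le2r$. By optimality, the left side is at most $\sigma^{-1/2}$ times the relative residual of $\mathsf{bgm}_t$. Apply the Hermitian case of Theorem 3.2 and Weyl's inequality. ∎

Approximation on small intervals around the eigenvalues is the standard description of CG in finite precision [Gre89]. Block-CG thus inherits a bound of this form from every low-rank preconditioner, whether it acts on large, small or interior eigenvalues.

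The next consequence does not mention a preconditioner. It allows $A$ to be indefinite and arbitrarily far from normal.

**Corollary 3.4.** *Let $A$ be invertible with $\|A\|\le1$, and let $0<\alpha\le\beta\le1$. Suppose $(A+A^*)/2$ has at most $r$ eigenvalues below $\alpha$, and $A$ has at most $r$ singular values above $\beta$. Put $\sigma=\min\{s_d(A),\alpha/2\}$. With probability at least $1-\delta$, the relative residual of $\mathsf{bgm}_t$ is at most $\varepsilon$ for some*
$$
t=O\Big(\frac\beta\alpha\Big[\log\frac1{\varepsilon\delta}+\Big(1+\frac r\ell\Big)\log\frac d\sigma\Big]\Big).
$$

*Proof.* On a subspace of codimension at most $2r$, all unit vectors satisfy $\operatorname{Re}v^*Av\ge\alpha$ and $\|Av\|\le\beta$. Let $Q$ be the orthogonal projector onto this subspace, and set $C=QAQ+\alpha(I-Q)$. Then $\operatorname{rank}(A-C)\le4r$ and $\|C\|\le\beta$. For $\|E\|\le\sigma$, the spectrum of $C+E$ lies in $\{\operatorname{Re}z\ge\alpha/2,\ |z|\le2\beta\}$.

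On this set, the degree-$n$ Taylor polynomial of $\exp(-nz/(2\mathrm e^2\beta))$ has modulus at most
$$
\mathrm e^{-n\alpha/(30\beta)}+\sum_{j>n}\mathrm e^{-j}\le2\,\mathrm e^{-n\alpha/(30\beta)}.
$$
Apply Theorem 3.2 with $\bar e$. ∎

### 3.2. Computational costs

Block Arnoldi computes $\mathsf{bgm}_t$ with $t$ matrix-loads of width $\ell+1$, $O(d\ell^2t^2)$ further operations and $O(d\ell t)$ storage. The same decomposition gives $\mathsf{bgm}_t(\mu)$ for any $\mu$ without more matrix-loads.

## 4. Probabilistic bounds

We prove Theorem 3.2 in three steps.

1. We find a matrix near $C$ whose characteristic polynomial controls the singular values of $C-z$ at its eigenvalues.
2. We use it to bound the volume of the block residual of $A$, for every starting block.
3. We use the symmetry of $\Omega$ to pass from volumes to the residual for $b$.

Throughout this section,
$$
0<\sigma\le 1,\qquad \tau:=\frac{\sigma}{4d^2},\qquad \Gamma:=\Big(\frac{4d}{\sigma}\Big)^2 .
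$$

### 4.1. A nearby matrix

We need a small-ball estimate for determinants, which is proved in Appendix A.1.

**Lemma 4.1.** *For any $X\in\mathbb C^{d\times d}$, Gaussian $G$ and $a>0$,*
$$
\mathbb P\big(|\det(X+\tau G)|\le a\big)\le\frac{a^2}{w(X)^2},\qquad w(X):=\tau\prod_{i<d}\max\{s_i(X),\tau\}.
$$

**Proposition 4.2.** *Let $\|C\|\le1$. There is a matrix $\tilde C$ with distinct eigenvalues and $\|\tilde C-C\|\le\sigma/(2d)$ whose characteristic polynomial $\chi$ satisfies*
$$
|\chi'(\lambda)|\ge\frac{\tau^k}{4}\prod_{i\le d-k}s_i(C-\lambda)
\qquad\text{for all }\lambda\in\Lambda(\tilde C),\ 1\le k\le d. \tag{4.1}
$$
*For Gaussian $G$, the matrix $C+\tau G$ has these properties with probability at least $1/2$. If $C$ is Hermitian, there is a Hermitian choice of $\tilde C$.*

*Proof.* For (4.1) it suffices to show $|\chi'(\lambda)|\ge w(C-\lambda)/4$.

Let $\tilde C=C+\tau G$. Its eigenvalues are almost surely distinct. Near a simple zero $\lambda$, the set $\{|\chi|\le a\}$ has area $(1+o(1))\pi a^2/|\chi'(\lambda)|^2$ as $a\to0$. Therefore
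$$
\sum_{\lambda\in\Lambda(\tilde C),\,|\lambda|<2}\frac{w(C-\lambda)^2}{|\chi'(\lambda)|^2}
\le\liminf_{a\to0}\frac1{\pi a^2}\int_{|z|<2}w(C-z)^2\,\mathbf 1\{|\chi(z)|\le a\}\,\mathrm d^2z .
$$
By Fatou's lemma and Lemma 4.1, the sum has expectation at most $4$. It is thus at most $16$ with probability at least $3/4$. Also $\|G\|_F\le2d$ with probability at least $3/4$, in which case $\|\tilde C-C\|\le\sigma/(2d)$ and all eigenvalues lie in $|z|<2$. This proves the first two claims.

Now let $C$ be Hermitian with eigenvalues $c_1\ge\dots\ge c_d$. For real $x$, write
$$
\prod_j(x-c_j+\mathrm i\tau)=W(x)\,\mathrm e^{\mathrm i\phi(x)},\qquad
\phi(x)=\sum_j\operatorname{arccot}\frac{x-c_j}{\tau},
$$
with $W>0$ and $\operatorname{arccot}$ taking values in $(0,\pi)$. The phase $\phi$ decreases strictly from $d\pi$ to $0$. So the monic real polynomial $\chi=W\cos\phi$ has $d$ distinct zeros, given by $\phi(\lambda_j)=(j-\frac12)\pi$.

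Since $\operatorname{arccot}d\le1/d$, we have $\phi(c_j+d\tau)\le(j-1)\pi+1$ and $\phi(c_j-d\tau)\ge j\pi-1$. Hence $|\lambda_j-c_j|\le d\tau$. Obtain $\tilde C$ from $C$ by replacing each $c_j$ with $\lambda_j$. At a zero $\lambda$, with $s_i=s_i(C-\lambda)$,
$$
|\chi'(\lambda)|=W(\lambda)|\phi'(\lambda)|\ge\frac{\tau}{s_d^2+\tau^2}\prod_{i\le d}(s_i^2+\tau^2)^{1/2}\ge w(C-\lambda),
$$
because $s_d^2+\tau^2\le(d^2+1)\tau^2\le1$. ∎

### 4.2. The volume of the block residual

For $B\in\mathbb C^{d\times m}$, let $R_t(B)$ be obtained by projecting the columns of $B$ onto the orthogonal complement of $A\mathcal K_t(A,B)$. This is the block-GMRES residual. The next bound is deterministic.

**Theorem 4.3.** *Suppose $\|A\|,\|C\|\le1$, $s_d(A),s_d(C)\ge\sigma$, and $\operatorname{rank}(A-C)\le r$. Let $\tilde C$ have the properties in Proposition 4.2. For all $1\le m\le d$, $B\in\mathbb C^{d\times m}$ and $t\ge0$,*
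$$
\operatorname{vol}(R_t(B))\le\Gamma^{\,m+r+1}\;e_{m(t+1)-1}(\Lambda(\tilde C))\;\operatorname{vol}(B).
$$

The idea is to encode the orthogonality of the residual in one scalar polynomial of low degree. Its size depends only on the singular values of $A-z$, and these interlace with those of $C-z$.

*Proof.* Write $R=R_t(B)$ and assume $\operatorname{vol}(R)>0$. Let the columns of $Y$ be an orthonormal basis of $\operatorname{range}(R)$. Then
$$
Y^*A^jB=0\quad(1\le j\le t),\qquad |\det(Y^*B)|=\operatorname{vol}(R).
$$
Define the polynomial
$$
f(z):=\det\begin{bmatrix}A-z&AB\\-Y^*&0\end{bmatrix}
=\det(A-z)\,\det\big(Y^*(A-z)^{-1}AB\big).
$$
The Neumann series at infinity shows that $Y^*(A-z)^{-1}AB=O(|z|^{-t-1})$. Hence
$$
\deg f\le d-m(t+1),\qquad |f(0)|=|\det A|\operatorname{vol}(R). \tag{4.2}
$$

The modulus of $\det(Y^*(A-z)^{-1}AB)$ is at most $\operatorname{vol}(AB)\le\operatorname{vol}(B)$ times the product of the $m$ largest singular values of $(A-z)^{-1}$. It follows, by continuity for all $z$, that
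$$
|f(z)|\le\operatorname{vol}(B)\prod_{i\le d-m}s_i(A-z).
$$
The rank condition gives $s_{i+r}(A-z)\le s_i(C-z)$. Put $k=\min\{d,m+r\}$. For $|z|\le2$, bound the first $k-m$ factors by $3$ and use interlacing on the others:
$$
|f(z)|\le3^r\operatorname{vol}(B)\prod_{i\le d-k}s_i(C-z).
$$
Every $\lambda\in\Lambda(\tilde C)$ satisfies $\sigma/2\le|\lambda|\le2$. So (4.1) yields
$$
\Big|\frac{f(\lambda)}{\chi'(\lambda)}\Big|\le4\cdot3^r\,\tau^{-m-r}\operatorname{vol}(B). \tag{4.3}
$$

Let $n=m(t+1)-1$ and $p\in\Pi_n$. By (4.2), the rational function $p(z)f(z)/(z\chi(z))$ is $O(|z|^{-2})$ at infinity. Its residues therefore sum to zero:
$$
\frac{f(0)}{\chi(0)}=-\sum_{\lambda\in\Lambda(\tilde C)}\frac{p(\lambda)}{\lambda}\,\frac{f(\lambda)}{\chi'(\lambda)}. \tag{4.4}
$$

At most $r$ eigenvalues of $A^{-1}C$ differ from $1$, and each has modulus at most $1/\sigma$. Thus
$$
|\chi(0)|=|\det\tilde C|\le\Big(1+\frac1{2d}\Big)^d|\det C|\le2\sigma^{-r}|\det A| .
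$$
Combining this with (4.2)–(4.4) and choosing the optimal $p$ gives
$$
\operatorname{vol}(R)\le\frac{16d}{\sigma}\Big(\frac{4d^2}{\sigma}\Big)^m\Big(\frac{12d^2}{\sigma^2}\Big)^r e_n(\Lambda(\tilde C))\operatorname{vol}(B).
$$
Each of the three bases is at most $\Gamma$. ∎

### 4.3. From volumes to a single right-hand side

A small volume means that some combination of the columns has a small residual. We need a combination that involves $b$. To get one, we hide the solution inside one of the Gaussian vectors.

**Lemma 4.4.** *Let $A$ be invertible. Suppose $\operatorname{vol}(R_{t-1}(AZ))\le\eta^\ell\operatorname{vol}(Z)$ for all $Z\in\mathbb C^{d\times\ell}$. Then for each $b\ne0$, with probability at least $1-\delta$,*
$$
\|b-A\,\mathsf{bgm}_t\|\le9d\,\delta^{-2}\eta\,\|A^{-1}b\|.
$$

*Proof.* Put $a=\delta/3$, $R(Z)=R_{t-1}(AZ)$ and $\Theta(Z)=\min\{\|R(Z)c\|:c_1=1\}$. For each $Z$ there is a unit vector $u$ with
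$$
\|R(Z)u\|\le\operatorname{vol}(R(Z))^{1/\ell}\le\eta\|Z\|_F/\sqrt\ell .
$$
Let $U$ be a Haar unitary matrix of order $\ell$. Since $R(ZU)=R(Z)U$, we have $\Theta(ZU)\le\|R(Z)u\|/|(U^*u)_1|$. The vector $U^*u$ is uniform on the sphere, so $|(U^*u)_1|^2\ge a/\ell$ with probability at least $1-a$.

If $Z$ is Gaussian and independent of $U$, then $ZU$ is Gaussian, and $\|Z\|_F^2\le d^2/a$ with probability at least $1-a$. Thus a Gaussian matrix has $\Theta\le d\eta/a$ with probability at least $1-2a$.

Now let $x=A^{-1}b$, and obtain $Z$ from $\Omega$ by adding $ax/\|x\|$ to its first column. This changes the distribution by at most $a$ in total variation. With probability at least $1-3a$, there are therefore $c$ with $c_1=1$ and $y\in\mathcal K_{t-1}(A,AZ)$ such that
$$
\Big\|\frac{a}{\|x\|}\,b+A\Omega c-Ay\Big\|=\|AZc-Ay\|\le\frac{d\eta}{a}.
$$
The columns of $AZ$ lie in $\operatorname{range}[b~A\Omega]$, so $y-\Omega c\in\mathcal K_t(A,[b~\Omega])$. Multiply by $\|x\|/a$ and use the optimality of $\mathsf{bgm}_t$. ∎

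*Proof of Theorem 3.2.* The second inequality follows from Lemma 2.1, since $\ell t-1\ge\ell(t-1)$.

If $s_d(C)<\sigma$, some $C+E$ with $\|E\|\le\sigma$ is singular, and $E$ can be taken Hermitian if $C$ is. Then $\bar\rho_n=\bar e_n=1$ and there is nothing to prove.

Otherwise take $\tilde C$ from Proposition 4.2, Hermitian if $C$ is, and let $\epsilon=e_{\ell t-1}(\Lambda(\tilde C))$. By Theorem 4.3, Lemma 4.4 applies with $\eta=\Gamma^{2+r/\ell}\epsilon^{1/\ell}$. Since $\|A^{-1}\|\le1/\sigma$ and $9d^2/\sigma\le\Gamma$, the relative residual is at most
$$
\delta^{-2}\,\Gamma^{3+r/\ell}\,\epsilon^{1/\ell}/d .
$$
This gives the bound with $\bar e$. The bound with $\bar\rho$ follows from $\epsilon\le d\,\rho_{\ell t-1}(\tilde C)$. ∎

**Remark 4.5.** Suppose $C=VDV^{-1}$, where $D$ is diagonal with entries at least $\Delta$ apart. If also $\sigma\le\min\{s_d(C),\Delta/\kappa(V)\}$, then Theorem 3.2 holds with the *unperturbed* $\rho_n(C)$. Indeed,
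$$
\prod_{i\le d-k}s_i(C-z)=|\det(C-z)|\prod_{i\le k}s_i\big((C-z)^{-1}\big)\le\kappa(V)^k\prod_{i\le d-k}s_i(D-z).
$$
As $z$ tends to an eigenvalue $\lambda$, the last product has limit at most $\Delta^{1-k}|\chi'(\lambda)|$, where $\chi$ is the characteristic polynomial of $C$. Since $\Delta\le2$, the choice $\tilde C=C$ satisfies (4.1).

## 5. Shifted systems and matrix functions

Preconditioning generally destroys shift invariance, so each shift needs its own run. We now show that one block Krylov subspace matches a separately optimized preconditioner at every shift. Let
$$
\mathcal M:=\{\mu\in\mathbb C:\ \|A_\mu\|\le1,\ s_d(A_\mu)\ge\sigma\}.
$$
Any compact set of shifts at which $A_\mu$ is invertible lies in such a set, after rescaling and for small enough $\sigma$.

**Theorem 5.1.** *Fix $A$, $b\ne0$, $t\ge1$ and $\sigma\in(0,1]$. With probability at least $1-\delta$, the following holds simultaneously for all $\mu\in\mathcal M$ and all $C$ with $\|C\|\le1$, where $r=\operatorname{rank}(A_\mu-C)$:*
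$$
\frac{\|b-A_\mu\mathsf{bgm}_t(\mu)\|}{\|b\|}\le\frac1{\delta^{3}}\Big(\frac{16d}{\sigma}\Big)^{13+2r/\ell}\,\bar\rho_{\ell t-1}(C;\sigma)^{1/\ell}.
$$
*The same statement holds with $\bar e$ in place of $\bar\rho$.*

*Proof.* Let $\mathcal M'$ be the open $\sigma/2$-neighborhood of $\mathcal M$. It lies in a disk of radius $5/2$. For $z\in\mathcal M'$ put
$$
D(z):=\operatorname{dist}\big(A_z^{-1}b,\ \mathcal K_t(A,[b~\Omega])\big).
$$
The subspace does not depend on $z$, so $D$ is the norm of a holomorphic vector function. In particular $D^{1/3}$ is subharmonic.

Take a pair $(\mu,C)$ as in the statement, and let $|z-\mu|<\sigma/2$. Apply Theorem 3.2 to $A_z/2$ and $(C+z-\mu)/2$, with parameter $\sigma/4$. We have $\|A_z^{-1}\|\le2/\sigma$ and $\bar\rho_n(C+z-\mu;\sigma/2)\le\bar\rho_n(C;\sigma)$. Therefore, for $s\ge1$,
$$
\mathbb P\big(D(z)>s\,\beta_{\mu,C}\big)\le s^{-1/2},\qquad
\beta_{\mu,C}:=\frac2\sigma\Big(\frac{16d}\sigma\Big)^{6+2r/\ell}\bar\rho_{\ell t-1}(C;\sigma)^{1/\ell}\|b\| .
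$$

Let $\beta(z)$ be the infimum of $\beta_{\mu,C}$ over all pairs with $|z-\mu|<\sigma/2$. This function is deterministic and upper semicontinuous, and the tail bound passes to the infimum. With the convention $0/0=0$,
$$
\mathbb E\,(D(z)/\beta(z))^{1/3}\le1+\int_1^\infty u^{-3/2}\,\mathrm du=3 .
$$
By Markov's inequality, $\int_{\mathcal M'}(D/\beta)^{1/3}\,\mathrm d^2z\le75\pi/(4\delta)$ with probability at least $1-\delta$. On this event, the mean value inequality gives, for every pair,
$$
D(\mu)^{1/3}\le\frac4{\pi\sigma^2}\int_{|z-\mu|<\sigma/2}D^{1/3}\,\mathrm d^2z\le\frac{75}{\sigma^2\delta}\,\beta_{\mu,C}^{1/3}.
$$
The residual norm at $\mu$ is at most $D(\mu)$, and $2\cdot75^3\le(16d)^7$. The proof for $\bar e$ is identical. ∎

It was suggested in [CHLZ25, §5] that implicit preconditioning should extend beyond the square root to other functions. Theorem 5.1 gives such an extension for general matrices.

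**Corollary 5.2.** *Let $F=\int A_\mu^{-1}\,\mathrm d\nu(\mu)$, where $\nu$ is a complex measure on $\mathcal M$ with total variation $\|\nu\|$. Suppose that each $\mu$ in its support has a matrix $C(\mu)$ with*
$$
\|C(\mu)\|\le1,\qquad \operatorname{rank}(A_\mu-C(\mu))\le r,\qquad \bar e_{t-1}(C(\mu);\sigma)\le\varepsilon .
$$
*Then, with probability at least $1-\delta$,*
$$
\Big\|Fb-\int\mathsf{bgm}_t(\mu)\,\mathrm d\nu(\mu)\Big\|\le\frac1{\delta^{3}}\Big(\frac{16d}\sigma\Big)^{14+2r/\ell}\varepsilon\,\|\nu\|\,\|b\| .
$$

*Proof.* The error at each shift is at most $1/\sigma$ times the residual norm. Use Lemma 2.1 and integrate the bound of Theorem 5.1. ∎

By Cauchy's formula, this covers $F=f(A)$ for $f$ analytic near $\Lambda(A)$.

## 6. Lower bounds

We now examine how far Theorem 3.2 can be improved. In this section $b$ is Gaussian and independent of $\Omega$. We measure the typical residual by its geometric mean,
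$$
\operatorname{res}_t(A):=\exp\mathbb E\log\frac{\|b-A\,\mathsf{bgm}_t\|}{\|b\|}.
$$
A bound $\delta^{-c}\Phi$ that holds with probability $1-\delta$ for every $\delta$ implies $\operatorname{res}_t(A)\le\mathrm e^c\Phi$.

**Proposition 6.1.** *Let $A=VDV^{-1}$ be invertible, with $D=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Put $m=\ell+1$. Then*
$$
\operatorname{res}_t(A)\ge\frac{e_{m(t+1)}(\Lambda(A))^{1/m}}{14\,d^{3/2}\kappa(A)\kappa(V)}.
$$

*Proof.* We correct the block residual polynomial so that its determinant is small on the whole spectrum.

Normalize $\|V\|=1$, let $B=[b~\Omega]$, and denote the rows of $V^{-1}B$ by $g_i^{\mathsf T}$. The columns of $V^{-1}B$ have covariance at least $I$. In distribution, this matrix is therefore a standard Gaussian matrix plus an independent matrix. Condition on the latter, so that the $g_i$ are independent with identity covariance.

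For a $\mathbb C^m$-valued polynomial $q=\sum_jq_jz^j$, put
$$
\langle q\rangle:=V^{-1}\sum_jA^jBq_j=\big(g_i^{\mathsf T}q(\lambda_i)\big)_{i\le d}.
$$
Let $\mathcal Q$ consist of those $q$ with degree at most $t+1$ and $q(0)=0$. Fix $\delta\in(0,1)$ and set $K=2d/\sqrt\delta$. Let $J$ be the set of indices $i$ for which some $q\in\mathcal Q$ has $\|q(\lambda_i)\|>K\|\langle q\rangle_{-i}\|$, where the subscript deletes entry $i$. Thus
$$
\|q(\lambda_i)\|\le K\|\langle q\rangle\|\qquad(q\in\mathcal Q,\ i\notin J). \tag{6.1}
$$

Whether $i\in J$ depends only on the rows other than $g_i$. If $i\in J$, choose a witness $q$ measurably from those rows, which is possible because the inequality is strict. Scale it so that $\|q(\lambda_i)\|=1$. Given the other rows, $g_i^{\mathsf T}q(\lambda_i)$ is complex normal with variance one. Its modulus is below $\sqrt{\delta/d}$ with probability at most $\delta/d$.

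So with probability at least $1-\delta$, each $i\in J$ has a polynomial $q^{(i)}\in\mathcal Q$ with $\langle q^{(i)}\rangle$ within $1/(2\sqrt d)$ of the $i$-th coordinate vector. We work on this event. The matrix with columns $\langle q^{(i)}\rangle$ has norm at most $3/2$, and its rows in $J$ form a matrix with inverse of norm at most $2$. Hence there is a linear map $y\mapsto q_y\in\mathcal Q$ such that
$$
\langle q_y\rangle_i=y_i\quad(i\in J),\qquad\|\langle q_y\rangle\|\le3\|y\| .
$$

Write $R=R_t(B)=\sum_{j\le t}A^jBQ_j$ with $Q_0=I$, and let $Q(z)=\sum_jQ_jz^j$. Define a matrix polynomial $\tilde Q$ by
$$
\tilde Qc:=Qc-q_{y},\qquad y=\langle Qc\rangle=V^{-1}Rc .
$$
Then $\det\tilde Q\in\Pi_{m(t+1)}$. For $i\in J$ we have $g_i^{\mathsf T}\tilde Q(\lambda_i)=0$, so $\det\tilde Q(\lambda_i)=0$. For $i\notin J$, apply (6.1) to $zQ(z)c$ and to $q_y$:
$$
\|\tilde Q(\lambda_i)c\|\le K(\kappa(A)+3)\|y\|\le4K\kappa(A)\kappa(V)\|Rc\|\qquad\text{for all }c .
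$$
Taking determinants shows that, with probability at least $1-\delta$,
$$
e_{m(t+1)}(\Lambda(A))^{1/m}\le8d\,\delta^{-1/2}\kappa(A)\kappa(V)\operatorname{vol}(R)^{1/m}.
$$

Integrating this tail bound gives the same inequality for the geometric mean of $\operatorname{vol}(R)^{1/m}$, with $\delta^{-1/2}$ replaced by $\sqrt{\mathrm e}$. The columns of $R$ are exchangeable, and the first is $b-A\,\mathsf{bgm}_t$. Hadamard's inequality therefore gives $\mathbb E\log\operatorname{vol}(R)\le m\,\mathbb E\log\|b-A\,\mathsf{bgm}_t\|$. Finally, $\mathbb E\log\|b\|\le\frac12\log d$ and $8\sqrt{\mathrm e}\le14$. ∎

### 6.1. A converse near every matrix

With $C=A$, the first bound in Theorem 3.2 is attained near every matrix, up to a polynomial factor and small offsets in $\ell$ and $t$.

**Theorem 6.2.** *Let $\|A\|\le1/2$ and $s_d(A)\ge3\sigma>0$. For every $\ell$ and $t$ there is a matrix $\tilde A$ with $\|\tilde A-A\|\le2\sigma$ and*
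$$
\operatorname{res}_t(\tilde A)\ge\Big(\frac{4d}{\sigma}\Big)^{-7}\,\bar\rho_{(\ell+1)(t+1)}(A;\sigma)^{1/(\ell+1)}.
$$

*Proof.* Put $n=(\ell+1)(t+1)$. Choose $A_1$ with $\|A_1-A\|\le\sigma$ and $\rho_n(A_1)\ge\bar\rho_n(A;\sigma)/2$. Let $\tilde A=A_1+\tau G$, with $\tau$ and $\Gamma$ as in Section 4. Let $V$ be an eigenvector matrix of $\tilde A$ with unit columns, and let $\kappa_i$ be the norm of row $i$ of $V^{-1}$.

In our normalization, [BKMS21, Theorem 1.5] states that if $\|A_1\|\le1$ and $\tau\sqrt d<1$, then every open $S\subset\mathbb C$ satisfies
$$
\mathbb E\sum_{\lambda_i\in S}\kappa_i^2\le\frac{d\cdot\operatorname{area}(S)}{\pi\tau^2}.
$$
Take $S=\{|z|<2\}$. The sum is at most $16d/\tau^2$ with probability at least $3/4$. Fix an outcome for which this holds and $\tilde A$ has the properties in Proposition 4.2 relative to $A_1$. Then
$$
\kappa(V)\le\|V\|_F\|V^{-1}\|_F\le16d^3/\sigma,\qquad\kappa(\tilde A)\le1/\sigma .
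$$
Theorem 4.3 with $m=1$, $r=0$ and both matrices equal to $A_1$ gives $\rho_n(A_1)\le\Gamma^2e_n(\Lambda(\tilde A))$. Substitute these three bounds into Proposition 6.1 and use $\ell+1\ge2$. ∎

### 6.2. Two examples

The following examples are constructed in Appendix A.2.

**Proposition 6.3.**

*(a) For each $k\ge2$ there is a diagonal $A$ with $d=k^2+2k$ and $\kappa(A)=4k^2$, and a preconditioner with $\operatorname{rank}(P-I)=1$ and $\kappa(P)\le49$, such that*
$$
\rho_n(AP^{-1})\le\mathrm e^{-n/k}\ \text{ for }n\ge2k,\qquad
\operatorname{res}_t(A)\ge\frac1{400k^6}\ \text{ for }(\ell+1)(t+1)\le\frac{k^2}5 .
$$

*(b) For each $r\ge1$ and $a\in(0,1/4]$ there is a diagonal $A$ with $d=r+\lceil r\log(1/a)\rceil$, $s_d(A)=a$ and $\|A\|\le3/2$, and a preconditioner with $\operatorname{rank}(P-I)=r$, such that*
$$
\|I-AP^{-1}\|\le\frac12,\qquad
\operatorname{res}_t(A)\ge\frac{a}{63d^2}\ \text{ for }(\ell+1)(t+1)\le\frac{2r}3\log\frac1{2a}.
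$$

In (a), take $\ell=1$ and $t\approx k^2/10$. The preconditioned residual is exponentially small in $k$, while the augmented residual is at least inverse polynomial. So with the unperturbed $\rho_n(C)$, no general comparison can have a prefactor polynomial in $d$, $\kappa(A)$, $\kappa(P)$ and $1/\delta$.

In (b), rescale by $2/3$ and take $\sigma=2a/3$. Then $\bar\rho_{t-1}(AP^{-1};\sigma)\le(3/4)^{t-1}$. At the largest permitted $t$, the ratio of $\operatorname{res}_t(A)$ to this quantity is at least $\sigma^{-cr/\ell+O(1)}$ as $a\to0$, for an absolute constant $c>0$. So the exponent in Theorem 3.2 must grow linearly with $r/\ell$.

## 7. Discussion and comparison with past work

The closest work is [CHLZ25], which supplies both the augmented method and the idea of comparing it with preconditioning. Its comparison loses no factor and holds for each $b$, but requires (1.2). Its explicit bounds concern the largest eigenvalues of a positive definite matrix. For those eigenvalues and $\ell\ge r+2$, its initial delay of $O(\log d)$ steps is shorter than ours. The contribution here is the comparison with all low-rank preconditioners, for all matrices.

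Block-CG, and its ability to discount extreme eigenvalues, go back to O'Leary [OL80]. Recent analyses of small Gaussian blocks [CEMMR25, KS26] treat symmetric matrices and depend on eigenvalue gaps. Kressner and Shao [KS26] also use determinants, through moments of random block Krylov matrices. They obtain the optimal gap exponent for subspace approximation, with a prefactor exponential in the number of target eigenvalues. Random augmentation has also been explored for linear systems [XR26] and matrix functions [KORR26].

For nonsymmetric matrices, block-GMRES is usually described by matrix polynomials [SG96], as in the proof of Proposition 6.1. The eigenvalues of $A$ alone do not determine the convergence of GMRES [GPS96] or block-GMRES [KuS20]. The $\bar e$ form of Theorem 3.2 shows that the eigenvalues of nearby matrices do give an upper bound.

The insensitivity of single-vector Krylov methods to low-rank and compact perturbations has been studied in [Mor97, HN00, Ble21, CdSE22]. In particular, Hyvönen and Nevanlinna [HN00] obtain robust bounds by treating the resolvent as a meromorphic function, a viewpoint related to Section 4.2. The area argument in Proposition 4.2 follows the one used for eigenvalue condition numbers in [BKMS21]. Its Hermitian case uses the classical Hermite–Biehler construction. The Gaussian integral in Appendix A.1 is a standard device in random matrix theory.

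## 8. Outlook

Our polynomial factors are large and are not meant to predict iteration counts in double precision. Reducing them and accounting for rounding errors remain open.

The lower bounds in Section 6 concern the augmented method itself. Lower bounds for all matrix-vector algorithms are known over classes of matrices [DEM26, CEMMU26]. We have not proved that the augmented method matches, on each positive definite spectrum, every adaptive algorithm with a comparable number of matrix-loads and block size.

## Appendix A. Omitted proofs

### A.1. Proof of Lemma 4.1

By scaling and unitary invariance, take $\tau=1$ and $X=\operatorname{diag}(s_1,\dots,s_d)$. Let $N$ and $X'$ be the first $d-1$ columns of $X+G$ and $X$. Given $N$, the modulus of the determinant is $\operatorname{vol}(N)$ times the modulus of a complex normal variable of variance one. The probability in question is thus at most $a^2\,\mathbb E\det(N^*N)^{-1}$.

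For fixed $\varphi\in\mathbb C^{d-1}$, the vector $N\varphi$ is normal with mean $X'\varphi$ and covariance $\|\varphi\|^2I$. Therefore
$$
\mathbb E\det(N^*N)^{-1}=\frac1{\pi^{d-1}}\int\mathbb E\,\mathrm e^{-\|N\varphi\|^2}\mathrm d\varphi
=\frac1{\pi^{d-1}}\int\frac{\exp\!\big(-\|X'\varphi\|^2/(1+\|\varphi\|^2)\big)}{(1+\|\varphi\|^2)^d}\,\mathrm d\varphi .
$$
The substitution $u=\varphi/\sqrt{1+\|\varphi\|^2}$ has real Jacobian $(1+\|\varphi\|^2)^{-d}$. Hence the last expression equals
$$
\frac1{\pi^{d-1}}\int_{\|u\|<1}\mathrm e^{-\|X'u\|^2}\mathrm du
\le\prod_{i<d}\frac1\pi\int_{|z|<1}\mathrm e^{-s_i^2|z|^2}\mathrm d^2z\le\prod_{i<d}\min\{1,s_i^{-2}\}. \qquad∎
$$

### A.2. Proof of Proposition 6.3

Let $\mathcal U_k$ denote the $k$-th roots of unity.

**Lemma A.1.** *Let $0<\eta\le1/2$ and $0<a\le\eta/2$. If $S$ contains $a\,\mathcal U_k$ and $1-(1-\eta)\mathcal U_N$, then for $n<N$,*
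$$
e_n(S)\ge\big(1+2\sqrt N\,\mathrm e^{3\eta n}(a/\eta)^k\big)^{-1}.
$$

*Proof.* Let $p\in\Pi_n$ satisfy $|p|\le\varepsilon$ on $S$. By the discrete Parseval identity, the coefficients of $w\mapsto p(1-(1-\eta)w)$ have Euclidean norm at most $\varepsilon$. Since $(1+\eta)/(1-\eta)\le\mathrm e^{3\eta}$, we get $|p(z)|\le L:=\varepsilon\sqrt N\mathrm e^{3\eta n}$ for $|z|\le\eta$. So the $j$-th coefficient of $p$ has modulus at most $L\eta^{-j}$. Averaging $p$ over $a\,\mathcal U_k$ gives
$$
1\le\varepsilon+L\sum_{j\ge1}(a/\eta)^{jk}\le\varepsilon+2L(a/\eta)^k. \qquad∎
$$

*Part (a).* Put $\eta=1/k$, $a=1/(2k)$ and $N=k^2$. Let $D$ be diagonal, with entries the $2k$ zeros $\lambda_j$ of $\psi(z)=(z^k-a^k)(z^k-a^{-k})$. Let $A=D\oplus\operatorname{diag}(1-(1-\eta)\mathcal U_N)$. Lemma A.1 gives $e_n(\Lambda(A))\ge1/(1+2k)$ for $n\le k^2/5$. Proposition 6.1 then gives the stated lower bound.

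Set $c_j=(\lambda_j-1)^{2k}/\psi'(\lambda_j)$, $X=-D^{-1}c\mathbf 1^{\mathsf T}$, and $P^{-1}=(I+X)\oplus I$. By partial fractions,
$$
\det\big(z-D(I+X)\big)=\psi(z)\Big(1+\sum_j\frac{c_j}{z-\lambda_j}\Big)=(z-1)^{2k}.
$$
Hence $\|(I-AP^{-1})^n\|=(1-1/k)^n$ for $n\ge2k$.

On both circles of zeros,
$$
\Big|\frac{c_j}{\lambda_j}\Big|\le\frac{(1+a)^{2k}}{k(1-a^{2k})}\le\frac3k,
$$
so $\|X\|\le6$. Both $D$ and $D(I+X)$ have determinant one, so the rank-one matrix $X$ has trace zero. Thus $(I+X)^{-1}=I-X$ and $\kappa(P)\le49$.

*Part (b).* Put $N=\lceil r\log(1/a)\rceil$ and $D=\operatorname{diag}(a\,\mathcal U_r)$. Take $A=D\oplus\operatorname{diag}(1-\frac12\mathcal U_N)$ and $P=D\oplus I$. Then $\|I-AP^{-1}\|=1/2$. Lemma A.1 with $\eta=1/2$ and $k=r$ gives $e_n(\Lambda(A))\ge1/(3\sqrt d)$ for $n\le\frac{2r}3\log\frac1{2a}$. Apply Proposition 6.1 with $\kappa(A)\le3/(2a)$. ∎
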